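\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title{Optimal Scaling of the Quantile Tempering Algorithm (QuanTA): A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parallel tempering samples a multimodal distribution by exchanging states between chains at different temperatures. In high dimensions these exchanges succeed only if the temperatures are close. The QuanTA algorithm of Tawn and Roberts allows wider gaps by rescaling each state about a mode during the exchange. Their main theorem finds the limiting efficiency of this move on product targets and shows that the best spacing has acceptance rate 0.234. This paper gives a short, self-contained proof under the same assumptions. The acceptance rate is exactly the expected minimum of two independent copies of one likelihood ratio, and the limit of that ratio needs only a first derivative in the temperature. The same change of variables proves their cold temperature theorem with better exponents and without their assumption on the rate of convergence to Gaussianity.
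\end{abstract}

\section{Introduction}

Suppose that samples are required from a multimodal density $\pi$ on $\R^d$. A Markov chain making local moves will rarely pass from one mode to another. \emph{Parallel tempering} (PT), \cite{geyer}, addresses this by running chains on the powers $\pi^\beta$ for several inverse temperatures $\beta$ and swapping the states of neighbouring chains. For product targets the gaps between inverse temperatures should be of order $d^{-1/2}$ and tuned to a swap rate of 0.234, \cite{atchade}, the rate first found for random walk Metropolis in \cite{rgg}.

QuanTA, due to Tawn and Roberts \cite{quanta}, combines the swap with a rescaling about the mode. Theorem~1 of \cite{quanta} is the optimal scaling result for this move, and Theorem~2 there shows that its optimal gaps outgrow those of PT as $\beta\to\infty$. The proof of the first theorem expands the log acceptance ratio to third order in the gap, for each of the two chains. Three further expansions control each remainder. The limiting mean and variance are then calculated separately and shown to be in the ratio $-1/2$.

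The shortest alternative known to me is to use the general theory of Vogrinc and Kendall, \cite[Theorem~8]{vk}; see also \cite{dsz}. That theory obtains the mean--variance relation from detailed balance by a truncation estimate, and then checks the conditions of a central limit theorem for triangular arrays. Its hypotheses would still have to be verified for QuanTA, through a dominated first-order approximation of the log acceptance ratio.

This paper gives a proof in which little remains once such a first-order bound is written down. In suitable coordinates the acceptance rate is $\E[\min(L_d,L_d')]$, where $L_d$ and $L_d'$ are independent copies of a likelihood ratio. Because $L_d$ has mean one, its logarithm need only be known up to an additive constant, and so can be centred at the outset. The mean of the log acceptance ratio, which is the source of both the higher order expansions and the truncation estimate, is never computed. The only limit theorems used are dominated convergence, L\'evy's continuity theorem and the basic properties of convergence in distribution.

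The individual ingredients have precedents. The coordinates are a non-centred parametrisation, \cite{prs}, a connection noted in \cite{quanta}; they turn QuanTA into PT along a different path of densities, as studied in \cite{syed}. The expected minimum of two weights is the familiar acceptance rate of an independence sampler, whose scaling on product targets is treated in \cite{leeneal}. Its value for lognormal weights is known from pseudo-marginal MCMC, \cite{pitt}, \cite{sherlock}. The lognormal limit is an instance of Le Cam's local asymptotic normality, \cite[Chapter~7]{vdv}, and is obtained here by the textbook characteristic function argument. The variance identity in Proposition~\ref{prop:var} is from \cite{quanta}. Everything needed from these sources is proved below.

Section~\ref{sec:move} recalls the swap move. Section~\ref{sec:theory} gives the assumptions and the two theorems, and Section~\ref{sec:conc} concludes. The proofs are in the Appendix, Section~\ref{sec:app}.

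\section{The QuanTA Swap Move}
\label{sec:move}

Let $x$ and $y$ be the states at inverse temperatures $\beta>0$ and $\beta'=\beta+\epsilon$, with $\epsilon>0$. At stationarity they are independent, with densities proportional to $\pi^\beta$ and $\pi^{\beta'}$. PT proposes to replace $(x,y)$ by $(y,x)$. For a target with a single mode at $(\mu,\ldots,\mu)$, QuanTA instead proposes $\big(g(y,\beta',\beta),\,g(x,\beta,\beta')\big)$, where, coordinate by coordinate,
\[
g(x,\beta,\beta')=\mu+(\beta/\beta')^{1/2}(x-\mu).
\]
The Jacobians of the two rescalings cancel, so the acceptance probability is
\begin{equation}
A_\beta(x,y)=\min\left(1,\frac{\pi^{\beta'}(g(x,\beta,\beta'))\,\pi^{\beta}(g(y,\beta',\beta))}{\pi^{\beta}(x)\,\pi^{\beta'}(y)}\right).
\label{eq:accept}
\end{equation}
The stationary acceptance rate and the expected squared jumping distance in inverse temperature are
\[
ACC_\beta=\E[A_\beta(x,y)],\qquad ESJD_\beta=\epsilon^2\,ACC_\beta .
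\]

\section{QuanTA in High Dimensions}
\label{sec:theory}

\subsection{Setup and Assumptions}
\label{sec:setup}

The assumptions are those of \cite{quanta}. The target is $\pi(x)\propto\prod_{i=1}^d f(x_i)$, where $f=e^{-H}$ is a positive $C^4$ density on $\R$ that is unimodal with maximum at $\mu$. The function $H$ is regularly varying: for some $\alpha>0$ and all $x>0$,
\begin{equation}
H(tx)/H(t)\to x^\alpha\quad\text{as } |t|\to\infty .
\label{eq:rv}
\end{equation}
In addition, for some finite $M$,
\begin{equation}
|(\log f)''''(x)|\le M\quad\text{for all } x\in\R .
\label{eq:fourth}
\end{equation}

It is convenient to measure position from the mode. Put
\[
h(x)=\log f(\mu+x)-\log f(\mu),\qquad k(x)=xh'(x),\qquad \psi=h-\tfrac12k .
\]
A subscript $\beta$ on a moment means that $X$ has density proportional to $e^{\beta h}$. The quantities used in \cite{quanta} are then
\begin{gather*}
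I(\beta)=\Var_\beta[h(X)],\qquad V(\beta)=\Cov_\beta[h(X),k(X)],\\
R(\beta)=\E_\beta[X^2h''(X)-Xh'(X)],
\end{gather*}
and they enter the results through
\begin{equation}
J(\beta)=I(\beta)-\frac12V(\beta)-\frac1{4\beta}R(\beta).
\label{eq:J}
\end{equation}

\subsection{Scaling Results and Discussion}

Write $\Phi$ and $\phi$ for the standard Gaussian distribution function and density.

\begin{theorem}[Optimal Scaling; Tawn and Roberts]
\label{thm:main}
Under the assumptions of Section~\ref{sec:setup}, $V(\beta)=\beta^{-2}$ and $J(\beta)=\Var_\beta[\psi(X)]$. If $\epsilon=\ell/d^{1/2}$ with $\beta,\ell>0$ fixed, then
\begin{equation}
\lim_{d\to\infty}d\,ESJD_\beta=2\ell^2\,\Phi\left(-\frac{\ell\,J(\beta)^{1/2}}{\sqrt2}\right).
\label{eq:limit}
\end{equation}
Unless $f$ is Gaussian, $J(\beta)>0$ and this limit has the unique maximiser
\[
\hat\ell=v_*\sqrt{2/J(\beta)},
\]
where $v_*\approx1.19$ is a universal constant. The limiting acceptance rate at $\hat\ell$ is $2\Phi(-v_*)=0.234$ to three significant figures.
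\end{theorem}

\begin{proof}
The details are in the Appendix. Proposition~\ref{prop:var} gives the statements about $V$ and $J$. Lemma~\ref{lem:exact} expresses the acceptance rate through a likelihood ratio, Lemma~\ref{lem:lognormal} finds the limit of that ratio, and Lemma~\ref{lem:opt} deduces \eqref{eq:limit} and maximises it.
\end{proof}

\textit{Remark 1:} The arXiv text of \cite{quanta} prints $\frac12V-I+\frac1{4\beta}R=-J$ under the square root. This is a sign slip, since Proposition~4 there shows that expression to be minus a variance. For Gaussian $f$ the limit \eqref{eq:limit} is $\ell^2$ and has no maximiser, as is also observed in \cite{quanta}.

\textit{Remark 2:} The proof of Theorem~\ref{thm:main} uses only that $h$ is $C^2$ and satisfies the bounds \eqref{eq:bounds} below, in which $1+x^4$ could be any polynomial. It therefore covers the variant mentioned in \cite{quanta}, where the bound \eqref{eq:fourth} is placed on a higher derivative.

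\subsubsection{Scalings at Cold Temperatures}

For PT the optimal $\ell$ is proportional to $I(\beta)^{-1/2}$, \cite{atchade}, so comparing the two algorithms amounts to comparing $J$ with $I$. Assume now that
\[
\lambda:=-h''(0)>0 .
\]
This is implicit in Theorem~2 of \cite{quanta}, whose hypothesis concerns the standardised variable $Y=(\beta\lambda)^{1/2}X$. That theorem assumes $|\Var_\beta(Y^2)-2|=\mathcal O(\beta^{-\gamma})$ for some $\gamma>0$. It concludes that $J(\beta)=\mathcal O(\beta^{-\theta})$, with $\theta=\min\{2+\gamma,3\}$ for symmetric $f$ and $\theta=\min\{2+\gamma,5/2\}$ otherwise. Since $\theta\le3$, the following result contains it.

\begin{theorem}[Cold Temperature Limits]
\label{thm:cold}
Under the assumptions of Section~\ref{sec:setup}, with $\lambda>0$, as $\beta\to\infty$
\[
\beta^2I(\beta)\to\frac12,\qquad \beta^3J(\beta)\to\frac{5\,h'''(0)^2}{48\,\lambda^3}.
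\]
If $h'''(0)=0$, and in particular if $f$ is symmetric about its mode, then
\[
\beta^4J(\beta)\to\frac{h''''(0)^2}{6\,\lambda^4}.
\]
Hence, for non-Gaussian $f$, the optimal $\hat\ell$ grows at least as fast as a multiple of $\beta^{3/2}$, and of $\beta^2$ when $h'''(0)=0$. For PT it is of order $\beta$.
\end{theorem}

\begin{proof}
The three limits are established in Section~\ref{sec:coldproof}. The growth rates follow from the formula for $\hat\ell$ in Theorem~\ref{thm:main} and its counterpart for PT.
\end{proof}

\textit{Remark 3:} In \cite{quanta} the consequence for the spacing is written $\hat\ell=\mathcal O(\beta^{\theta/2})$. It has to be read as saying that spacings of this order are attainable, because an upper bound on $J$ is a lower bound on $\hat\ell$. Theorem~\ref{thm:cold} raises the best exponents given there from $5/4$ to $3/2$ in general and from $3/2$ to $2$ under symmetry. The new exponents are exact whenever the corresponding limit is non-zero. The ratio $h'''(0)^2/\lambda^3$ also arises in \cite{alps}, in the analysis of mode-jumping proposals at very cold levels.

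\textit{Remark 4:} The condition $\lambda>0$ cannot be dropped. For $h(x)=-x^4$ one has $\psi=-h$, so $J=I$ and QuanTA has the same optimal spacing as PT.

\section{Conclusion and Further Work}
\label{sec:conc}

Both theorems rest on viewing QuanTA as ordinary PT for the variable $\beta^{1/2}X$. The function $\psi=h-\frac12xh'$ then takes over the role that $h$ plays for PT. Its variance fixes the optimal spacing, and the gain at cold temperatures arises because $\psi$ has no quadratic term at the mode.

As in \cite{quanta}, the results concern a unimodal product target at stationarity, and the limit in $d$ is taken before optimising $\ell$ or letting $\beta$ grow. Letting $\beta$ grow with $d$, which is the regime of \cite{alps}, would be a natural next use of the exact formula in Lemma~\ref{lem:exact}.

\section{Appendix}
\label{sec:app}

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $G,G'$ are independent standard Gaussian variables.

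\begin{definition}
For $b>0$ let $u_b(z)=b\,h(z/\sqrt b)$, and let $p_b$ be the probability density proportional to $e^{u_b}$.
\end{definition}

Thus $p_b$ is the density of $\sqrt b\,X$ at inverse temperature $b$, and
\begin{equation}
\frac{\partial}{\partial b}u_b(z)=\psi(z/\sqrt b).
\label{eq:score}
\end{equation}

\begin{proposition}
\label{prop:bounds}
With $\kappa=\min\{\alpha/2,2\}$, for all $x\in\R$,
\begin{equation}
h(x)\le C-c|x|^\kappa,\qquad |h(x)|+|xh'(x)|+|x^2h''(x)|\le C(1+x^4).
\label{eq:bounds}
\end{equation}
\end{proposition}

\begin{proof}
The second bound follows by integrating \eqref{eq:fourth}. For the first, $H$ is monotone on each side of $\mu$ and tends to infinity, as $f$ is a unimodal density. By \eqref{eq:rv}, $H(2t)\ge2^\kappa H(t)>0$ for all large $|t|$. Iterating this and using monotonicity gives $H(t)\ge c|t|^\kappa$ for all large $|t|$, which suffices.
\end{proof}

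In particular, all the moments in Section~\ref{sec:setup} are finite.

\begin{proposition}
\label{prop:var}
$V(\beta)=\beta^{-2}$ and $J(\beta)=\Var_\beta[\psi(X)]$. Moreover, $J(\beta)=0$ if and only if $f$ is Gaussian.
\end{proposition}

\begin{proof}
Let $\varphi$ be one of $1,h,\psi$. By \eqref{eq:bounds} the derivative of $x\varphi(x)e^{\beta h(x)}$ integrates to zero, so $\E_\beta[\varphi+X\varphi'+\beta k\varphi]=0$. The case $\varphi=1$ gives $\E_\beta[k]=-1/\beta$, and the identity then reads
\[
\Cov_\beta[k,\varphi]=-\beta^{-1}\,\E_\beta[X\varphi'(X)].
\]
Taking $\varphi=h$ gives $V=\beta^{-2}$. Taking $\varphi=\psi$, for which $x\psi'=\frac12(xh'-x^2h'')$, gives $\Cov_\beta[k,\psi]=R/(2\beta)$. Therefore
\[
\Var_\beta[\psi]=\Cov_\beta[h,\psi]-\tfrac12\Cov_\beta[k,\psi]=I-\frac V2-\frac R{4\beta}=J .
\]
This vanishes exactly when $\psi\equiv\psi(0)=0$, that is, when $h(x)/x^2$ is constant on each half-line. Since $h$ is $C^2$, the two constants must then agree.
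\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $\beta$ and $\ell$, and put $\epsilon=\ell/d^{1/2}$ and $\sigma=\ell J(\beta)^{1/2}$. Let $Z,Z_1,Z_2,\ldots$ be independent with density $p_\beta$, and define
\[
L_d=\prod_{i=1}^d\frac{p_{\beta+\epsilon}(Z_i)}{p_\beta(Z_i)},\qquad\text{so that}\quad\E[L_d]=1 .
\]
Let $L_d'$ be an independent copy of $L_d$.

\begin{lemma}[Exact Acceptance Rate]
\label{lem:exact}
$ACC_\beta=\E[\min(L_d,L_d')]$.
\end{lemma}

\begin{proof}
Write $P_b(z)=\prod_{i}p_b(z_i)$. The vectors $z=\sqrt\beta\,(x-\mu)$ and $w=\sqrt{\beta'}\,(y-\mu)$ are independent with densities $P_\beta$ and $P_{\beta'}$. Since $g(x,\beta,\beta')=\mu+z/\sqrt{\beta'}$ and $g(y,\beta',\beta)=\mu+w/\sqrt\beta$, the ratio in \eqref{eq:accept} equals $P_{\beta'}(z)P_\beta(w)/\{P_\beta(z)P_{\beta'}(w)\}$. Hence
\[
ACC_\beta=\iint\min\big\{P_\beta(z)P_{\beta'}(w),\,P_{\beta'}(z)P_\beta(w)\big\}\,dz\,dw .
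\]
Taking the factor $P_\beta(z)P_\beta(w)$ out of the minimum gives the result.
\end{proof}

\begin{lemma}[Lognormal Limit]
\label{lem:lognormal}
As $d\to\infty$, $L_d$ converges in distribution to $e^{\sigma G-\sigma^2/2}$.
\end{lemma}

\begin{proof}
Let $D_\epsilon=u_{\beta+\epsilon}-u_\beta-m_\epsilon$, with the constant $m_\epsilon$ chosen so that $\E[D_\epsilon(Z)]=0$, and let $S_d=\sum_{i=1}^dD_\epsilon(Z_i)$. Since $L_d$ is a constant multiple of $e^{S_d}$ and has mean one,
\begin{equation}
L_d=e^{S_d}\big/\,\E[e^{S_d}].
\label{eq:selfnorm}
\end{equation}

Take $\epsilon\le1$; the constants below do not depend on $\epsilon$ or $z$. By \eqref{eq:score}, \eqref{eq:bounds} and the mean value theorem, $(u_{\beta+\epsilon}(z)-u_\beta(z))/\epsilon$ is at most $C(1+z^4)$ in modulus and tends to $\psi(z/\sqrt\beta)$ as $\epsilon\to0$. Taking expectations, $m_\epsilon/\epsilon$ is bounded and tends to $\E_\beta[\psi]$. Thus
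\begin{equation}
|D_\epsilon(z)/\epsilon|\le C(1+z^4),\qquad D_\epsilon(z)/\epsilon\to\psi(z/\sqrt\beta)-\E_\beta[\psi].
\label{eq:first}
\end{equation}

Now let $s$ be either $1$ or purely imaginary. For $0\le t\le1$, the first bound in \eqref{eq:bounds} gives
\begin{equation}
\big|e^{tsD_\epsilon(z)}\big|\,p_\beta(z)\le C\max\big\{e^{u_\beta(z)},e^{u_{\beta+\epsilon}(z)}\big\}\le Ce^{-c|z|^\kappa}.
\label{eq:dom}
\end{equation}
Use the identity $e^a=1+a+a^2\int_0^1(1-t)e^{ta}\,dt$ with $a=sD_\epsilon(Z)$. The linear term has mean zero, so by \eqref{eq:first}, \eqref{eq:dom} and dominated convergence,
\begin{align*}
\frac{\E[e^{sD_\epsilon(Z)}]-1}{\epsilon^2}
&=s^2\int_\R\int_0^1(1-t)\left(\frac{D_\epsilon(z)}{\epsilon}\right)^2e^{tsD_\epsilon(z)}p_\beta(z)\,dt\,dz\\
&\to\frac{s^2}2\Var_\beta[\psi]=\frac{s^2}2J(\beta).
\end{align*}
Because $\epsilon^2=\ell^2/d$, it follows that
\[
\E[e^{sS_d}]=\left(1+\frac{s^2\sigma^2+o(1)}{2d}\right)^d\to e^{s^2\sigma^2/2}.
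\]
For imaginary $s$ this shows, by L\'evy's continuity theorem, that $S_d$ converges in distribution to $\sigma G$. For $s=1$ it shows that the denominator in \eqref{eq:selfnorm} tends to $e^{\sigma^2/2}$.
\end{proof}

\begin{lemma}[The Limiting $ESJD_\beta$ and its Maximum]
\label{lem:opt}
As $d\to\infty$, $ACC_\beta\to2\Phi(-\sigma/\sqrt2)$, and so \eqref{eq:limit} holds. If $J(\beta)>0$, the limit in \eqref{eq:limit} is maximised only at $\hat\ell=v_*\sqrt{2/J(\beta)}$, where $2\Phi(-v_*)=0.234$ to three significant figures.
\end{lemma}

\begin{proof}
The variables $\min(L_d,L_d')$ are uniformly integrable, because their second moments are at most $\E[L_dL_d']=1$. By Lemmas~\ref{lem:exact} and~\ref{lem:lognormal} and independence,
\begin{align*}
ACC_\beta\to\E\big[e^{\sigma\min(G,G')-\sigma^2/2}\big]
&=2\,\E\big[e^{\sigma G-\sigma^2/2}\,\mathbf 1_{\{G<G'\}}\big]\\
&=2\,\mathbb P(G+\sigma<G')=2\Phi(-\sigma/\sqrt2),
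\end{align*}
using $e^{\sigma x-\sigma^2/2}\phi(x)=\phi(x-\sigma)$. Multiplying by $d\epsilon^2=\ell^2$ gives \eqref{eq:limit}.

If $J(\beta)>0$, put $v=\ell\sqrt{J(\beta)/2}$. The limit is then a positive multiple of $v^2\Phi(-v)$, whose derivative has the sign of $2-q(v)$, where
\[
q(v)=\frac{v\,\phi(v)}{\Phi(-v)}=v\Big/\int_0^\infty e^{-vt-t^2/2}\,dt .
\]
The last expression increases strictly from $0$ to $\infty$, so the unique maximiser is the root $v_*$ of $q(v)=2$. Numerically $q(1.190)\approx1.998$ and $q(1.191)\approx2.001$. Hence $1.190<v_*<1.191$, which gives $0.2336<2\Phi(-v_*)<0.2341$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cold}}
\label{sec:coldproof}

The argument is Laplace's method applied to $\Var_\beta[\psi]$. In this section $\beta\ge1$, and constants do not depend on $\beta$.

\begin{lemma}[Gaussian Limit at the Mode]
\label{lem:laplace}
Suppose that $\lambda>0$, that $|F_\beta(z)|\le C(1+z^4)$, and that $F_\beta\to F$ pointwise as $\beta\to\infty$. Then
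\[
\Var_\beta\big[F_\beta(\sqrt\beta X)\big]\to\Var\big[F(G/\sqrt\lambda)\big].
\]
\end{lemma}

\begin{proof}
By unimodality and $\lambda>0$, the continuous function $-h(x)/\min\{x^2,|x|^\kappa\}$ is positive for $x\ne0$. It tends to $\lambda/2$ at the origin and has a positive lower limit at infinity by \eqref{eq:bounds}, so it is bounded below by some $c>0$. Since $\kappa\le2$ and $\beta\ge1$,
\[
u_\beta(z)\le-c\min\{z^2,\beta^{1-\kappa/2}|z|^\kappa\}\le-c\min\{z^2,|z|^\kappa\}.
\]
Also $u_\beta(z)\to-\lambda z^2/2$. Dominated convergence applied to $\int F_\beta^{\,j}e^{u_\beta}\,dz$ for $j=0,1,2$ gives the result.
\end{proof}

First take $F_\beta=u_\beta$, which is allowed because $|h(x)|\le C(x^2+x^4)$. This gives $\beta^2I(\beta)\to\Var[G^2/2]=1/2$.

Next, $\psi(0)=\psi'(0)=0$ and $\psi''(x)=-\frac12xh'''(x)$. Integrating twice and using \eqref{eq:fourth},
\[
\psi(x)=-\frac{h'''(0)}{12}x^3-\frac{\rho(x)}{24}x^4,\qquad |\rho|\le M,\qquad\lim_{x\to0}\rho(x)=h''''(0).
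\]
Lemma~\ref{lem:laplace} with $F_\beta(z)=\beta^{3/2}\psi(z/\sqrt\beta)$ therefore gives
\[
\beta^3J(\beta)\to\frac{h'''(0)^2}{144\,\lambda^3}\Var[G^3].
\]
When $h'''(0)=0$ it also applies to $F_\beta(z)=\beta^2\psi(z/\sqrt\beta)$, and gives
\[
\beta^4J(\beta)\to\frac{h''''(0)^2}{576\,\lambda^4}\Var[G^4].
\]
Since $\Var[G^3]=15$ and $\Var[G^4]=96$, these are the stated limits. \qed

\begin{thebibliography}{99}

\bibitem{atchade}
Y.~F. Atchad\'e, G.~O. Roberts and J.~S. Rosenthal (2011).
Towards optimal scaling of Metropolis-coupled Markov chain Monte Carlo.
\emph{Statistics and Computing} 21, 555--568.

\bibitem{dsz}
P.~Dobson, J.~M. Sanz-Serna and K.~C. Zygalakis (2026).
Optimal scaling of MCMC algorithms: the Hamiltonian approach.
arXiv:2607.00586.

\bibitem{geyer}
C.~J. Geyer (1991).
Markov chain Monte Carlo maximum likelihood.
\emph{Computing Science and Statistics} 23, 156--163.

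\bibitem{leeneal}
C.~Lee and P.~Neal (2018).
Optimal scaling of the independence sampler: theory and practice.
\emph{Bernoulli} 24, 1636--1652.

\bibitem{prs}
O.~Papaspiliopoulos, G.~O. Roberts and M.~Sk\"old (2007).
A general framework for the parametrization of hierarchical models.
\emph{Statistical Science} 22, 59--73.

\bibitem{pitt}
M.~K. Pitt, R.~S. Silva, P.~Giordani and R.~Kohn (2012).
On some properties of Markov chain Monte Carlo simulation methods based on the particle filter.
\emph{Journal of Econometrics} 171, 134--151.

\bibitem{rgg}
G.~O. Roberts, A.~Gelman and W.~R. Gilks (1997).
Weak convergence and optimal scaling of random walk Metropolis algorithms.
\emph{Annals of Applied Probability} 7, 110--120.

\bibitem{sherlock}
C.~Sherlock, A.~H. Thiery, G.~O. Roberts and J.~S. Rosenthal (2015).
On the efficiency of pseudo-marginal random walk Metropolis algorithms.
\emph{Annals of Statistics} 43, 238--275.

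\bibitem{syed}
S.~Syed, V.~Romaniello, T.~Campbell and A.~Bouchard-C\^ot\'e (2021).
Parallel tempering on optimized paths.
\emph{Proceedings of the 38th International Conference on Machine Learning}.

\bibitem{alps}
N.~G. Tawn, M.~T. Moores, H.~Queniat and G.~O. Roberts.
Annealed Leap-Point Sampler for multimodal target distributions.
arXiv:2112.12908.

\bibitem{quanta}
N.~G. Tawn and G.~O. Roberts (2018).
Accelerating parallel tempering: Quantile Tempering Algorithm (QuanTA).
arXiv:1808.10415.

\bibitem{vdv}
A.~W. van der Vaart (1998).
\emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem{vk}
J.~Vogrinc and W.~S. Kendall (2021).
Counterexamples for optimal scaling of Metropolis--Hastings chains with rough target densities.
\emph{Annals of Applied Probability} 31, 972--1019. Numbering as in arXiv:1910.09485.

\end{thebibliography}

\end{document}
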